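\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\bm}{\boldsymbol}
\newcommand{\cm}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{A One-Step Proof of the Error Bound for\\ Compact Autoregressive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear autoregressive network with $N$ sequences and $P$ lags can be compressed to $d$ parameters by a Tucker decomposition. Wang, Huang, Zhao, Li and Tian stated that least squares recovers its weights at the rate $\sqrt{d/T}$ from $T\gtrsim d$ samples. The usual proof of such a bound needs restricted strong convexity, a deviation bound, and a covering argument for low-rank tensors. We replace all three by a single union bound for one Gaussian quadratic form. This gives the original error bound, with a smaller failure probability, for every lag order. One correction is unavoidable: the constant in $T\gtrsim d$ is proportional to $P$. We prove that the original statement is false if this constant is taken to be independent of $P$, and that linear growth in $P$ is the best possible.
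\end{abstract}

\section{Introduction}

Predicting $N$ time series from their last $P$ values requires $N^2P$ weights even in a linear network. \citet{wang2019} view these weights as a tensor with Tucker ranks $(r_1,r_2,r_3)$, which leaves
\[
d=r_1r_2r_3+Nr_1+Nr_2+Pr_3
\]
parameters. Their main result, Theorem 1, bounds the error of the rank-constrained least squares estimator by a multiple of $\sqrt{d/T}$. The purpose of this paper is to give a short proof of that bound.

The original argument has three parts. A covering number for low-rank tensors is derived, and the difference of two such tensors is split into eight orthogonal pieces. The quadratic part of the loss is bounded from below, which is called restricted strong convexity. The linear part is bounded from above with the help of a mixing inequality. Later work replaces mixing by a martingale bound \citep{wang2021}, and the simplest route we know still has separate covering, convexity and deviation lemmas; see, for instance, \citet{yuan}.

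Other approaches lead to different statements. The short information-theoretic proof of \citet{ziemann2024} treats one lag and bounds the expected error by a mutual information. \citet{yuksel2025} allow many lags, at the price of logarithmic factors and either a norm constraint on the estimator or an additional sample size condition.

Our observation is that the whole excess loss is the diagonal of a function that is affine in each Tucker factor and quadratic in the Gaussian data. The first property reduces its supremum to a finite maximum, by the net argument that \citet{tomioka2014} use for the spectral norm of a tensor; see also \citet{lebeau2024} for nets of Tucker factors. The second lets one Hanson--Wright inequality control each value. \citet{basu2015} apply that inequality to the two parts of the loss separately, and we borrow their covariance bounds.

This paper makes three contributions:

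1. We prove the error bound in one step (Theorem \ref{thm:main}). Appendix \ref{app:main} contains the entire proof, and Hanson--Wright is the only concentration result it uses.

2. We show that the original theorem cannot be proved exactly as printed, because it is false when $P$ grows freely (Theorem \ref{thm:lower}). The dependence on $P$ that our proof gives for the constant in $T\gtrsim d$ is the correct one.

3. We give two weaker sufficient conditions on the sample size (Theorem \ref{thm:extra}). Neither this result nor the counterexample is needed for Theorem \ref{thm:main}.

Section 2 sets up the model and states the results, and Section 3 concludes. All proofs are in the Appendix.

\section{Linear Autoregressive Network}

\subsection{Preliminaries and Background}

\subsubsection{Notation}
Vectors, matrices and tensors are written as $\bm a$, $\bm A$ and $\cm A$. The mode-$i$ unfolding of $\cm A$ is $\cm A_{(i)}$. The Euclidean, Frobenius and operator norms are $\|\cdot\|_2$, $\|\cdot\|_\F$ and $\|\cdot\|_\op$. The letters $C$ and $c$ stand for positive absolute constants.

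\subsubsection{Tucker decomposition}
The Tucker ranks of a third-order tensor are the ranks of its three unfoldings. We write $[\![\cm G;\bm U_1,\bm U_2,\bm U_3]\!]$ for the tensor with mode-1 unfolding $\bm U_1\cm G_{(1)}(\bm U_3\otimes\bm U_2)^\top$. It is linear in each of the four arguments, and its Frobenius norm is at most $\|\cm G\|_\F\prod_i\|\bm U_i\|_\op$. Every tensor $\cm A$ has such a representation in which the columns of $\bm U_i$ are an orthonormal basis of the column space of $\cm A_{(i)}$, and then $\|\cm G\|_\F=\|\cm A\|_\F$.

\subsubsection{Hanson--Wright inequality}
For a standard Gaussian vector $\bm g$, any square matrix $\bm H$ and any $s>0$,
\begin{equation}\label{eq:HW}
\PP\left\{|\bm g^\top\bm H\bm g-\E\,\bm g^\top\bm H\bm g|>C\left(\|\bm H\|_\F\sqrt s+\|\bm H\|_\op\, s\right)\right\}\le 2e^{-s};
\end{equation}
see \citet[Theorem 1.1]{rudelson2013}.

\subsection{Model and Estimator}

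We observe $\bm y_{1-P},\dots,\bm y_T\in\R^N$ from the stationary process
\[
\bm y_t=\bm A_1\bm y_{t-1}+\dots+\bm A_P\bm y_{t-P}+\bm e_t .
\]
Let $\bm x_t=(\bm y_{t-1}^\top,\dots,\bm y_{t-P}^\top)^\top$. The true weight tensor $\cm W_0\in\R^{N\times N\times P}$ has mode-1 unfolding $(\bm A_1,\dots,\bm A_P)$ and Tucker ranks at most $(r_1,r_2,r_3)$. A low-Tucker-rank (LTR) estimator $\widehat{\cm W}$ is any minimizer of
\[
\mathcal L(\cm W)=\sum_{t=1}^T\|\bm y_t-\cm W_{(1)}\bm x_t\|_2^2
\]
over tensors with Tucker ranks at most $(r_1,r_2,r_3)$.

\subsection{Sample Complexity Analysis}

The conditions are those of \citet{wang2019}.

\begin{condition}\label{c1}
The matrix $\mathcal A(z)=\bm I_N-\sum_{j=1}^P\bm A_jz^j$ is invertible for all complex $|z|\le1$.
\end{condition}

\begin{condition}\label{c2}
The $\bm e_t$ are independent $N(\bm 0,\bm\Sigma_{\bm e})$ vectors with $\bm\Sigma_{\bm e}$ positive definite, and $\bm e_t$ is independent of $(\bm y_s)_{s<t}$.
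\end{condition}

\begin{definition}
Let $\mu_{\min}$ and $\mu_{\max}$ be the smallest and largest eigenvalues attained by $\mathcal A^*(z)\mathcal A(z)$ on $|z|=1$, and put
\[
\alpha=\frac{\lambda_{\min}(\bm\Sigma_{\bm e})}{\mu_{\max}},\qquad
\beta=\frac{\lambda_{\max}(\bm\Sigma_{\bm e})}{\mu_{\min}},\qquad
\kappa=\frac\beta\alpha,\qquad
\mathcal M=\frac{\lambda_{\max}(\bm\Sigma_{\bm e})\,\mu_{\max}}{\lambda_{\min}(\bm\Sigma_{\bm e})\,\mu_{\min}^{1/2}} .
\]
\end{definition}

\begin{theorem}\label{thm:main}
Under Conditions \ref{c1} and \ref{c2}, if $T\ge C\kappa^2P\,d$, then with probability at least $1-e^{-d}$ every LTR estimator satisfies
\begin{equation}\label{eq:bound}
\|\widehat{\cm W}-\cm W_0\|_\F\le C\mathcal M\sqrt{d/T}.
\end{equation}
\end{theorem}

\citet{wang2019} assert \eqref{eq:bound}, with the same $\mathcal M$, for $T\gtrsim d$ and with probability $1-e^{-cd}-e^{-c\sqrt T}$. Theorem \ref{thm:main} removes the last term and identifies the constant in $T\gtrsim d$ as $C\kappa^2P$. The factor $\kappa^2$ is also required in their proof of restricted strong convexity, and Theorem \ref{thm:extra} below removes it. The factor $P$ does not appear in their paper, where $N$ and $P$ may both grow. The next result shows that it must.

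\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $r_1=r_2=r_3=1$, $N\ge P$ and $N\sqrt P\le T\le cNP$. Then there is a process satisfying Conditions \ref{c1} and \ref{c2}, with Tucker ranks exactly $(1,1,1)$ and $\kappa,\mathcal M\le2$, for which LTR estimators exist almost surely and, with probability at least $1-4e^{-N/2}$, all satisfy
\[
\|\widehat{\cm W}-\cm W_0\|_\F\ge cN\sqrt P/T .
\]
\end{theorem}

Here $2N\le d\le4N$. For $N=P\to\infty$ and $T=\lceil P^{3/2}\rceil$, we have $d/T\to0$, yet the error stays above $c/2$ with probability tending to one. More generally, the lower bound exceeds $\sqrt{d/T}$ by a factor of order $\sqrt{Pd/T}$. Hence no condition $T\ge\varphi(P)\,d$ with $\varphi(P)=o(P)$ implies \eqref{eq:bound}.

\begin{remark}
The original proof loses the factor $P$ when it bounds the spectral density of the stacked process $\bm x_t$ by the bound valid for $\bm y_t$. At every frequency, the former density has $P$ times the operator norm of the latter.
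\end{remark}

When $\kappa$ or the ranks are large, a little more work weakens the sample size condition.

\begin{theorem}\label{thm:extra}
Under Conditions \ref{c1} and \ref{c2}, every LTR estimator satisfies \eqref{eq:bound}
\begin{enumerate}
\item[(a)] with probability at least $1-2e^{-d}$, if $T\ge64Pd$;
\item[(b)] with probability at least $1-e^{-d}-e^{-\sqrt T/\kappa}$, if $T\ge C\kappa^2P(N+P)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorems \ref{thm:main} and \ref{thm:extra} also hold for the estimator constrained by $\operatorname{rank}(\cm W_{(1)})\le r$, where $r\ge r_1$, with $d=r(N+NP)$. This is the setting of Theorem 2 of \citet{wang2019}. In the proofs, replace the four Tucker factors by two matrix factors $\bm A\in\R^{N\times2r}$ and $\bm B\in\R^{2r\times NP}$ with $\|\bm A\|_\op\le1$ and $\|\bm B\|_\F\le1$.
\end{remark}

\section{Conclusion and Discussion}

The error bound for the compact autoregressive network follows from one concentration inequality, once the loss is kept whole and the net is placed on the factors. The same calculation gives the right dependence of the sample size on the lag order.

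Two questions are left open. First, Theorem \ref{thm:lower} concerns ranks one and $N\ge P$, and we have not determined the exact threshold for every choice of dimensions and ranks. Secondly, it concerns least squares with no constraint on the size of the weights. A norm constraint like that of \citet{yuksel2025} may restore \eqref{eq:bound} for $T\gtrsim d$ uniformly in $P$.

\appendix

\section{Technical Proof of Theorem 1}\label{app:main}

Multiplying the data by a constant changes none of $\widehat{\cm W}$, $\kappa$ and $\mathcal M$. In both appendices we therefore assume $\lambda_{\max}(\bm\Sigma_{\bm e})=1$, so that $\mathcal M=\sqrt\beta/\alpha$. Let $\bm e$ and $\bm\xi(\cm V)$ be the vectors in $\R^{NT}$ that stack $\bm e_t$ and $\cm V_{(1)}\bm x_t$ over $t=1,\dots,T$. Then
\begin{equation}\label{eq:excess}
\mathcal L(\cm W_0+\bm\Delta)-\mathcal L(\cm W_0)=\langle\bm\xi(\bm\Delta),\,\bm\xi(\bm\Delta)-2\bm e\rangle .
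\end{equation}

\subsection{Proof of the Theorem}

Let $\Theta$ be the set of $\theta=(\cm G,\bm U_1,\bm U_2,\bm U_3)$ with $\cm G\in\R^{2r_1\times2r_2\times2r_3}$, $\|\cm G\|_\F\le1$ and $\|\bm U_i\|_\op\le1$, and put $\cm V_\theta=[\![\cm G;\bm U_1,\bm U_2,\bm U_3]\!]\in\R^{N\times N\times P}$. Thus $\Theta$ is a product of four unit balls of total dimension at most $8d$, and $\|\cm V_\theta\|_\F\le1$. Every tensor of norm one with ranks at most $(2r_1,2r_2,2r_3)$ is some $\cm V_\theta$, after padding its factors with zeros. For a fixed $\delta\ge0$, define
\[
Q(\theta,\theta')=\langle\bm\xi(\cm V_\theta),\ \delta\bm\xi(\cm V_{\theta'})-2\bm e\rangle,\qquad \theta,\theta'\in\Theta .
\]
Both $Q$ and $\E Q$ are affine in each of the eight factors.

\emph{A large error forces a large deviation.} Suppose that $\bm\Delta=\widehat{\cm W}-\cm W_0$ has $\|\bm\Delta\|_\F\ge\delta>0$, and write $\bm\Delta/\|\bm\Delta\|_\F=\cm V_\theta$. By \eqref{eq:excess},
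\begin{equation}\label{eq:neg}
Q(\theta,\theta)\le\frac{\mathcal L(\widehat{\cm W})-\mathcal L(\cm W_0)}{\|\bm\Delta\|_\F}\le0 .
\end{equation}
On the other hand, $\bm e_t$ is independent of $\bm x_t$, so Lemma \ref{lem:cov} gives $(\E Q)(\theta,\theta)\ge\delta\alpha T$ at every $\theta$ with $\|\cm V_\theta\|_\F=1$. Hence
\begin{equation}\label{eq:large}
\sup|Q-\E Q|\ge\delta\alpha T .
\end{equation}

\emph{The deviation is small.} Fix $\theta$ and $\theta'$. The two vectors defining $Q$ are centered and jointly Gaussian, so they can be written as $\bm B_1\bm g$ and $\bm B_2\bm g$ with $\bm g$ standard Gaussian. By Lemma \ref{lem:cov},
\[
\|\bm B_1\|_\F\le\sqrt{\beta T},\qquad\|\bm B_1\|_\op\le\sqrt{\beta P},\qquad\|\bm B_2\|_\op\le2+\delta\sqrt{\beta P}.
\]
Apply \eqref{eq:HW} with $\bm H=\bm B_1^\top\bm B_2$ and $s=64d$, and then Lemma \ref{lem:net} with $k=8$ and $m\le16d$. Outside an event of probability at most $2\cdot48^{16d}e^{-64d}\le e^{-d}$,
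\begin{equation}\label{eq:small}
\sup|Q-\E Q|\le C_0\sqrt\beta\,\big(\sqrt{Td}+\sqrt P\,d\big)\big(2+\delta\sqrt{\beta P}\big),
\end{equation}
where $C_0\ge1$ is absolute. No assumption on $T$ has been used so far.

Now take $K=7C_0$, $\delta=K\mathcal M\sqrt{d/T}$ and $T\ge K^2\kappa^2Pd$. Then $\sqrt P\,d\le\sqrt{Td}$ and $\delta\sqrt{\beta P}\le1$, so the right side of \eqref{eq:small} is at most $6C_0\sqrt{\beta Td}$. The right side of \eqref{eq:large} equals $7C_0\sqrt{\beta Td}$. Therefore $\|\bm\Delta\|_\F<\delta$ whenever \eqref{eq:small} holds. \qed

\subsection{Two Lemmas Used in the Proof}

The first lemma is the argument of \citet{tomioka2014}, written for general norms.

\begin{lemma}\label{lem:net}
(Nets for separately affine functions) Let $B$ be a product of the unit balls of $k$ normed spaces of total dimension $m$, with the maximum norm. Let $f:B\to\R$ be affine in each of its $k$ arguments. Then $f$ is Lipschitz with constant $k\sup|f|$. If $f$ is random and $\PP\{|f(v)|>a\}\le p$ for each $v\in B$, then $\PP\{\sup|f|>2a\}\le(6k)^mp$.
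\end{lemma}

\begin{proof}
The linear part of an affine function $h$ is $[h(v)-h(-v)]/2$, so its norm is at most the supremum of $|h|$ on the unit ball. Changing one argument at a time gives the Lipschitz bound. By comparing volumes, a maximal $\epsilon$-separated subset of any part of $B$ has at most $(3/\epsilon)^m$ points for $\epsilon\le1$, and it is an $\epsilon$-net of that part. For such a net of $B$ with $\epsilon=1/(2k)$, we get $\sup|f|\le\max_{\rm net}|f|+\frac12\sup|f|$. A union bound finishes the proof.
\end{proof}

The first assertion of the next lemma is due to \citet{basu2015}.

\begin{lemma}\label{lem:cov}
(Covariance bounds) If $\bm y$ stacks finitely many distinct $\bm y_t$, then $\alpha\bm I\preceq\Cov(\bm y)\preceq\beta\bm I$. If $\|\cm V\|_\F=1$, then $\bm\xi(\cm V)=\bm D\bm y$ for such a $\bm y$ and a fixed matrix with $\|\bm D\|_\F^2=T$ and $\|\bm D\|_\op^2\le P$. Consequently,
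\[
\alpha T\le\E\|\bm\xi(\cm V)\|_2^2\le\beta T\qquad\text{and}\qquad\|\Cov\bm\xi(\cm V)\|_\op\le\beta P .
\]
\end{lemma}

\begin{proof}
The spectral density of $\bm y_t$, multiplied by $2\pi$, is $\mathcal A(z)^{-1}\bm\Sigma_{\bm e}\mathcal A^*(z)^{-1}$ with $|z|=1$. Its eigenvalues lie in $[\alpha,\beta]$. By Parseval's identity, the variance of $\sum_t\bm v_t^\top\bm y_t$ lies in $[\alpha,\beta]$ whenever $\sum_t\|\bm v_t\|_2^2=1$. Each of the $T$ block rows of $\bm D$ contains every entry of $\cm V$ once, so $\|\bm D\|_\F^2=T$. Each $\bm y_s$ occurs in at most $P$ of the $\bm x_t$, so $\|\bm D\bm y\|_2^2\le\sum_t\|\bm x_t\|_2^2\le P\|\bm y\|_2^2$ for every value of $\bm y$.
\end{proof}

\section{Technical Proofs of Theorems 2 and 3}

\subsection{Proof of Theorem 2}

A sequence whose spectrum has a gap can be predicted from its past with exponentially small error \citep{rosenblatt1957}. We combine the $N$ observed sequences to create such a gap in the sample, and show that least squares then overfits. The passage to circular convolution is as in \citet{onatski2024}, who study small singular values of a scalar lag matrix.

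Put $c=10^{-5}/(24C_0)$. The assumptions force $\sqrt P\ge1/c$, so $N\ge3$ and $T\ge16N$. We first treat white noise, that is, $\cm W_0=\bm0$ and $\bm\Sigma_{\bm e}=\bm I_N$.

\emph{A rank-one tensor with small loss.} Let $n=T+P\le2T$ and $\ell=\lceil12T/N\rceil\le13T/N$. Then $2\ell\le P\le\ell^2$. At most $3n/\ell+1\le N/2+1<N$ of the frequencies $2\pi j/n$ lie in $(-3\pi/\ell,3\pi/\ell)$. Frequencies of opposite sign give conjugate equations. Hence there is a real unit vector $\bm u$ such that the discrete Fourier transform of $w_t=\bm u^\top\bm y_t$, $1-P\le t\le T$, vanishes at all of them.

Take $b(z)=1-\sum_{j=1}^Pa_jz^j$ from Lemma \ref{lem:filter}, and put $\eta=P/(72\ell^2)$. For $t\ge1$, the residual $w_t-\sum_ja_jw_{t-j}$ is an entry of the circular convolution of $w$ with the coefficients of $b$. Parseval's identity gives
\[
\sum_{t=1}^T\Big(w_t-\sum_{j=1}^Pa_jw_{t-j}\Big)^2\le(1-\eta)\sum_{t=1-P}^Tw_t^2 .
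\]
The tensor $\cm W^\sharp$ with slices $a_j\bm u\bm u^\top$ has ranks at most $(1,1,1)$, and it changes only the component of each residual along $\bm u$. Therefore
\[
\mathcal L(\bm0)-\mathcal L(\cm W^\sharp)\ge\eta\sum_{t=1-P}^Tw_t^2-\sum_{t=1-P}^0w_t^2 .
\]
For a $p\times q$ standard Gaussian matrix with $p\ge q$, each of the bounds $\sigma_{\min}\ge\sqrt p-\sqrt q-x$ and $\sigma_{\max}\le\sqrt p+\sqrt q+x$ fails with probability at most $e^{-x^2/2}$ \citep[Theorem II.13]{davidson2001}. Take $x=\sqrt N$. With probability at least $1-2e^{-N/2}$, simultaneously for all unit $\bm u$, the first sum is at least $T/4$ and the second is at most $9N$. Since $N\le cN^2P/T$, we obtain
\begin{equation}\label{eq:gain}
\mathcal L(\bm0)-\mathcal L(\cm W^\sharp)\ge\frac{N^2P}{288\cdot169\,T}-9N\ge10^{-5}\,\frac{N^2P}T .
\end{equation}

\emph{Small tensors cannot compete.} Use \eqref{eq:small} with $\delta=0$ and $\beta=1$. With probability at least $1-e^{-d}$, every $\cm W$ with ranks at most $(1,1,1)$ satisfies
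\[
\mathcal L(\bm0)-\mathcal L(\cm W)\le2\langle\bm\xi(\cm W),\bm e\rangle\le2C_0\big(\sqrt{Td}+\sqrt P\,d\big)\|\cm W\|_\F\le12C_0N\sqrt P\,\|\cm W\|_\F .
\]
Comparing with \eqref{eq:gain}, we see that with probability at least $1-3e^{-N/2}$ every minimizer has norm at least $2cN\sqrt P/T$.

\emph{Exact ranks.} This last event depends only on the observations. Give $\cm W_0$ a single nonzero entry $(\bm A_1)_{11}=a>0$. As $a\to0$, the Gaussian law of the observations tends to that of white noise in total variation, and $\kappa,\mathcal M\to1$. Choose $a\le cN\sqrt P/T$ so small that the total variation distance is at most $e^{-N/2}$ and $\kappa,\mathcal M\le2$. The stated lower bound follows.

\emph{Existence.} For unit vectors $\bm u\in\R^N$ and $\bm v\in\R^P$, the $T$ equations $\sum_jv_j\bm u^\top\bm y_{t-j}=0$ are linearly independent conditions on the data. The pair $(\bm u,\bm v)$ ranges over a manifold of dimension $N+P-2<T$, so the union of the solution spaces is a null set. Almost surely, then, $\bm\xi(\cm W)\ne\bm0$ for every nonzero rank-one $\cm W$. Thus $\mathcal L$ is coercive on the closed cone of such tensors and attains its minimum. \qed

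\subsection{Proof of Theorem 3}

Conditioning successively on the past gives the standard martingale bound
\begin{equation}\label{eq:mart}
\E\exp\big\{\langle\bm e,\bm\xi(\cm V)\rangle-\|\bm\xi(\cm V)\|_2^2/2\big\}\le1\qquad\text{for every fixed }\cm V .
\end{equation}

\emph{Part (a).} We use a finer net and a one-sided exponential moment, in the spirit of \citet{ziemann2022}. Let $\delta=K\mathcal M\sqrt{d/T}$, with $K\ge1$ to be chosen. We have $\delta|\E Q|\le\delta^2\beta T=K^2\kappa^2d$. Since $T\ge Pd$, the event \eqref{eq:small} gives $\delta\sup|Q|\le7C_0K^2\kappa^2d$. Take an $\epsilon$-net of $\{\theta\in\Theta:\|\cm V_\theta\|_\F=1\}$ with $\epsilon=(56C_0K^2\kappa^2)^{-1}$ and at most $(3/\epsilon)^{8d}$ points. If \eqref{eq:small} holds and the error is at least $\delta$, then \eqref{eq:neg} and the Lipschitz bound of Lemma \ref{lem:net} give a net point with $\delta Q(\theta,\theta)\le d$.

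Fix a net point and put $\bm\zeta=\delta\bm\xi(\cm V_\theta)$. Then
\[
-\tfrac18\delta Q(\theta,\theta)=\tfrac12\big(\tfrac12\langle\bm e,\bm\zeta\rangle-\tfrac18\|\bm\zeta\|_2^2\big)-\tfrac1{16}\|\bm\zeta\|_2^2 .
\]
By Cauchy--Schwarz, \eqref{eq:mart} and Lemma \ref{lem:cov},
\[
\E e^{-\delta Q(\theta,\theta)/8}\le\big(\E e^{-\|\bm\zeta\|_2^2/8}\big)^{1/2}
\le\det\Big(\bm I+\frac{K^2\kappa d}{4T}\bm D\bm D^\top\Big)^{-1/4}
\le\Big(1+\frac{K^2\kappa}{256}\Big)^{-16d}.
\]
The last step uses concavity of the logarithm, since the eigenvalues of $\bm D\bm D^\top$ sum to $T$ and are at most $P\le T/(64d)$. By Markov's inequality, some net point has $\delta Q(\theta,\theta)\le d$ with probability at most
\[
e^{d/8}\,(168C_0K^2\kappa^2)^{8d}\,\Big(\frac{256}{K^2\kappa}\Big)^{16d}.
\]
The powers of $\kappa$ cancel, and a large absolute $K$ makes this at most $e^{-d}$.

\emph{Part (b).} We control the whole matrix $\bm S=\sum_{t=1}^T\bm x_t\bm x_t^\top$ through a Toeplitz symbol, as is customary for autocovariance matrices \citep{xiao2012}. Let $\bm R_h=\sum_{t=1}^T\bm y_t\bm y_{t+h}^\top$. The $(j,k)$ block of $\bm S$ is $\bm R_{j-k}+\bm E_{jk}$, where
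\[
\bm E_{jk}=\sum_{t=1-j}^0\bm y_t\bm y_{t+j-k}^\top-\sum_{t=T-j+1}^T\bm y_t\bm y_{t+j-k}^\top
\]
has mean zero. The norm of a block Toeplitz matrix is at most the supremum of the norm of its symbol. Taking real and imaginary parts of the symbol and using convexity, we get
\[
\|\bm S-\E\bm S\|_\op\le2\max_{\sigma_h=\pm1}\Big\|\sum_{|h|<P}\sigma_h(\bm R_h-\E\bm R_h)\Big\|_\op+\max_{j,k}\|P\bm E_{jk}\|_\op .
\]
At most $2\cdot4^P$ matrices appear on the right. Each is $\bm Y\bm J\bm Y^\top-\E\bm Y\bm J\bm Y^\top$, where $\bm Y=(\bm y_{1-P},\dots,\bm y_{T+P})$ and $\bm J$ is a fixed banded matrix with $\|\bm J\|_\op\le2P$ and $\|\bm J\|_\F^2\le2PT$. For $\bm u,\bm v$ in the unit ball, Lemma \ref{lem:cov} gives $\bm u^\top\bm Y\bm J\bm Y^\top\bm v=\bm g^\top\bm H\bm g$, where both norms of $\bm H$ are at most $\beta$ times those of $\bm J$. By \eqref{eq:HW} and Lemma \ref{lem:net} with $k=2$,
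\[
\PP\big\{\|\bm S-\E\bm S\|_\op>C\beta(\sqrt{PTs}+Ps)\big\}\le4^{P+1}12^{2N}e^{-s}.
\]
Take $s=cT/(\kappa^2P)$, with $c$ so small that the threshold is at most $\alpha T/2$. If the constant in the sample size condition is large, then $s\ge10(N+P)$ and $s\ge2\sqrt T/\kappa$. Hence the event $\Omega=\{\frac12\alpha T\bm I\preceq\bm S\preceq2\beta T\bm I\}$ fails with probability at most $e^{-s/2}\le e^{-\sqrt T/\kappa}$.

Let $f(\theta)=\bm1_\Omega\langle\bm e,\bm\xi(\cm V_\theta)\rangle$. On $\Omega$ we have $\|\bm\xi(\cm V_\theta)\|_2^2\le2\beta T$. Applying \eqref{eq:mart} to $\pm x\cm V_\theta/(2\beta T)$ therefore gives $\PP\{|f(\theta)|>x\}\le2e^{-x^2/(4\beta T)}$. Lemma \ref{lem:net}, with $k=4$ and $x=11\sqrt{\beta Td}$, shows that $\sup|f|\le22\sqrt{\beta Td}$ with probability at least $1-e^{-d}$. When this and $\Omega$ both hold, \eqref{eq:excess} yields $\frac12\alpha T\|\bm\Delta\|_\F^2\le44\sqrt{\beta Td}\,\|\bm\Delta\|_\F$, which is \eqref{eq:bound}. \qed

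\subsection{A Lemma Used in the Proof of Theorem 2}

\begin{lemma}\label{lem:filter}
(Prediction across a spectral gap) For positive integers with $2\ell\le P\le\ell^2$, there is a real polynomial $b$ of degree at most $P$ with $b(0)=1$ and
\[
|b(e^{i\omega})|^2\le1-\frac P{72\ell^2}\qquad\text{for }3\pi/\ell\le|\omega|\le\pi .
\]
\end{lemma}

\begin{proof}
Consider the normalized Fej\'er kernel
\[
F(\omega)=\Big(\frac{\sin(\ell\omega/2)}{\ell\sin(\omega/2)}\Big)^2=\sum_{|h|<\ell}\frac{\ell-|h|}{\ell^2}e^{ih\omega}\in[0,1].
\]
The mean of $F$ over the circle is $1/\ell$, and that of $F^2$ is $(2\ell^2+1)/(3\ell^3)\ge2/(3\ell)$. Put $f=1+F^2-F/9$. Since $f\ge(1+F^2)(1-F/9)>0$, we have $\log f\ge F^2/2-2F/9$, so the mean of $\log f$ is at least $1/(9\ell)$. On the stated range, $F\le\pi^2/(\ell\omega)^2\le1/9$, and hence $f\le1$.

By the Fej\'er--Riesz theorem, a positive even trigonometric polynomial of degree at most $2\ell$ equals $|q(e^{i\omega})|^2$ for a real polynomial $q$ of degree at most $2\ell$ with no zero in the closed unit disc. Apply this to $f$. As $\log|q|$ is harmonic, $\log q(0)^2$ is the mean of $\log f$. Set $b=(q/q(0))^k$ with $k=\lfloor P/(2\ell)\rfloor\ge P/(4\ell)$. On the stated range,
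\[
|b(e^{i\omega})|^2\le e^{-k/(9\ell)}\le e^{-P/(36\ell^2)}\le1-P/(72\ell^2).\qedhere
\]
\end{proof}

\end{document}
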